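# Lipschitz relaxed cocoercive set-valued inclusions in ℝⁿ are always solvable if and only if n ≤ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a set-valued operator on $\mathbb R^n$ with nonempty closed values which is Lipschitz continuous in the Hausdorff pseudo-metric and relaxed cocoercive relative to a Lipschitz operator. We ask whether $z\in U(x)$ must be solvable when no inequality between the constants is imposed. We prove that it must if $n\le2$, and also in every dimension if the values of $U$ are discrete. For $n\ge3$, in contrast, every such operator is a uniform limit of operators of the same kind, with bounded constants, whose ranges are nowhere dense. Moreover, for $n\ge3$ a nonempty closed convex set is the range of such an operator if and only if its recession cone has nonempty interior.

**Keywords:** set-valued variational inclusion; relative relaxed cocoercive; Hausdorff pseudo-metric; invariance of domain; Lipschitz quotient; branched covering

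## 1 Introduction

Relaxed cocoercivity is a common substitute for strong monotonicity. Verma [1] used it for systems of variational inequalities. Following Agarwal and Verma [2], Xiong and Lan [3] studied the system
$$0\in F_i(u_{i1},\dots,u_{im})+M_i(g_i(x_i)),\qquad u_{ij}\in U_{ij}(x_j),$$
with relative $(A_i,\eta_i)$-maximal monotone operators $M_i$. The operators $U_{ij}$ are Lipschitz continuous with closed, possibly nonconvex, values, and the diagonal terms are relaxed cocoercive relative to $A_i$. Solutions are obtained by Nadler's method [4], under an inequality between the constants, [3, (3.5)], which makes the iteration contract.

The purpose of this paper is to decide whether Lipschitz continuity and relaxed cocoercivity produce solutions by themselves. We take $m=1$, $F_1=g_1=I$ and $M_1\equiv-z$, and consider the following problem: find $x\in\mathbb R^n$ such that
$$z\in U(x).\tag{1.1}$$
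Three examples explain this setting.

**Example 1.1** A single-valued Lipschitz relaxed cocoercive operator on $\mathbb R^n$ is injective and has closed range. By invariance of domain, (1.1) is then solvable for all $z$, whatever the constants are.

**Example 1.2** This fails for the right shift on $\ell_2$. It also fails for nonconstant $M_1$, as $U(x)=-x$ and $M_1(x)=x+1$ on $\mathbb R$ show.

**Example 1.3** The operator $U(re^{i\theta})=\{\pm re^{i\theta/2}\}$ on the plane is Lipschitz continuous and relaxed cocoercive, but has no continuous selection. So the set-valued problem does not reduce to Example 1.1.

We prove that (1.1) is always solvable if the values of $U$ are discrete (Theorem 3.1) or if $n\le2$ (Theorem 3.2). For $n\ge3$, an arbitrarily small uniform perturbation within the class makes (1.1) unsolvable for an open dense set of $z$ (Theorem 5.1). We also determine the convex sets which occur as ranges (Theorem 5.2).

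The closest earlier work concerns Lipschitz quotient mappings, since $U^{-1}$ is such a mapping from the range of $U$ onto $\mathbb R^n$. Bates *et al.* [5] proved that Lipschitz quotient self-mappings of the plane have discrete fibers. Johnson *et al.* [6] proved that these fibers are finite, and Maleva [7] estimated their cardinality. Csörnyei [8] constructed a Lipschitz quotient $\mathbb R^3\to\mathbb R^2$ which is constant on a plane. In these results the mapping is defined on the whole space, which in our problem is the conclusion at issue. We know of no earlier study of that conclusion. The flexibility of open mappings and branched coverings in dimension three, on which our construction rests, is familiar from Walsh [9], Berstein and Edmonds [10], and Drasin and Pankka [11].

## 2 Preliminaries

Let $C(\mathbb R^n)$ be the family of nonempty closed subsets of $\mathbb R^n$, and let $D$ be the Hausdorff pseudo-metric. PL means piecewise linear.

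**Definition 2.1** Let $A:\mathbb R^n\to\mathbb R^n$ be $\beta$-Lipschitz. An operator $U:\mathbb R^n\to C(\mathbb R^n)$ is called

(i) *$D$-$\gamma$-Lipschitz* if $D(U(x),U(y))\le\gamma\|x-y\|$ for all $x,y$;

(ii) *relaxed cocoercive relative to $A$* if there are $c,\mu>0$ such that, for all $x,y$, all $u\in U(x)$ and all $v\in U(y)$,
$$\langle u-v,Ax-Ay\rangle\ge-c\|u-v\|^2+\mu\|x-y\|^2 .$$

**Lemma 2.1** *Condition* (ii) *holds if and only if there is $b>0$ such that*
$$\|x-y\|\le b\|u-v\|\qquad(u\in U(x),\ v\in U(y)).\tag{2.1}$$

*Proof* By the Cauchy–Schwarz inequality, (ii) gives (2.1) with $b=(\beta+\sqrt{\beta^2+4c\mu})/(2\mu)$. Conversely, (2.1) gives (ii) with any $\mu$ and $c=\beta b+\mu b^2$. □

We call $U$ *admissible*, or *$(\gamma,b)$-admissible*, if it satisfies (i) and (2.1). Its range $E$ is then closed, and $S=U^{-1}:E\to\mathbb R^n$ is single-valued, $b$-Lipschitz and open.

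**Definition 2.2** Let $a>0$. A mapping $f:E\to\mathbb R^n$ is *$a$-steep* if, for every $u\in E$ and every unit vector $e$,
$$\limsup_{E\ni v\to u}\frac{\langle f(v)-f(u),e\rangle}{\|v-u\|}>a .$$

The next lemma is a form of the usual slope criterion for metric regularity [12].

**Lemma 2.2** *If $E$ is nonempty and closed, and $f:E\to\mathbb R^n$ is $b$-Lipschitz and $a$-steep, then $f^{-1}$ is $(1/a,b)$-admissible.*

*Proof* Given $u\in E$ and $y\in\mathbb R^n$, let $v$ minimize $\|f(v)-y\|+a\|v-u\|$ on $E$. Then $a\|v-u\|\le\|f(u)-y\|$. If $f(v)\ne y$, steepness at $v$ in the direction of $y-f(v)$ contradicts minimality. □

**Lemma 2.3** *Let $b$-Lipschitz mappings $h_k:\mathbb R^n\to\mathbb R^n$ converge pointwise to $h$, and let closed sets $E_k$ decrease to $E\ne\emptyset$. If every $(h_k|_{E_k})^{-1}$ is $(\gamma,b)$-admissible, then so is $(h|_E)^{-1}$.*

*Proof* Given $u\in E$ and $y$, choose $v_k\in E_k$ with $h_k(v_k)=y$ and $\|v_k-u\|\le\gamma\|h_k(u)-y\|$. Then take a cluster point of $(v_k)$. □

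A PL mapping is *positive* if its Jacobian is positive on every simplex of full dimension. Such a mapping is open at interior points, since its local degrees are positive. We also use three classical results.

**Lemma 2.4**

(i) (Moore [13]) *A family of disjoint simple triods in the plane is countable. A simple triod is a union of three arcs which meet only in one common end point.*

(ii) (Chernavskii–Väisälä, see [14]) *The local degrees of a continuous, open, discrete mapping from a domain in $\mathbb R^n$ to $\mathbb R^n$ are nonzero and have one sign.*

(iii) (Disc theorem [15]) *Two orientation-preserving PL embeddings of a finite disjoint union of $3$-balls in the interior of a connected oriented PL $3$-manifold differ by an orientation-preserving PL homeomorphism with compact support in the interior.*

A *box* is a product of bounded intervals.

**Lemma 2.5** *Let $G\subset\mathbb R^3$ be an open box. Let each of $F_1,F_2$ be a finite union of disjoint closed boxes, all of whose edges are shorter than the shortest edge of $G$. Then $G\setminus(F_1\cup F_2)$ is nonempty and connected.*

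*Proof* Consider one disjoint family of such boxes. Removing a box which meets $\partial G$ does not change the homotopy type, and removing one inside $G$ has the effect of removing a point. Hence $G\setminus F_1$, $G\setminus F_2$ and their union $G\setminus(F_1\cap F_2)$ are connected and simply connected. The Mayer–Vietoris sequence gives $H_0(G\setminus(F_1\cup F_2))=\mathbb Z$. □

## 3 Existence theorems

The first proof adapts Väisälä's method [14] to a domain which is not known to be a manifold. We write $H_c^*$ for integral Čech cohomology with compact supports.

**Theorem 3.1** *If $U$ is admissible on $\mathbb R^n$ and every $U(x)$ is discrete, then* (1.1) *has a unique solution for every $z$.*

*Proof* Uniqueness follows from (2.1). Suppose that $E\ne\mathbb R^n$. The sets
$$\{u\in\partial E:\ \|v-u\|\ge1/k\text{ for all }v\in U(Su)\setminus\{u\}\},\qquad k\in\mathbb N,$$
are closed by the continuity of $U$, and they cover $\partial E$. By Baire's theorem there are $u_0\in\partial E$ and $r>0$ such that no point of $\partial E\cap B(u_0,2r)$ shares its $S$-value with another point of $E\cap B(u_0,2r)$.

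Take an open ball $G$ about $Su_0$ which misses $S(E\cap\partial B(u_0,r))$, and restrict $S$ to $E'=S^{-1}(G)\cap B(u_0,r)$. Then $S:E'\to G$ is proper and open, hence onto. Put $\Gamma=E'\cap\partial E$ and $\Sigma=S(\Gamma)$. Then $\Sigma$ is closed in $G$, $S^{-1}(\Sigma)=\Gamma$, and $S:\Gamma\to\Sigma$ is a homeomorphism. Invariance of domain, applied to $S^{-1}$, shows that
$$S\text{ is not injective over any open subset of $G$ which meets }\Sigma.\tag{3.1}$$
In particular, $\Sigma$ is nowhere dense. Since $S$ is open, every ball about $u_0$ meets both $\operatorname{int}E$ and the complement of $E$.

Choose small balls $B'\subset B$ about $u_0$, with $B\cap E\subset E'$, and a ball $G'\subset G$ about $Su_0$, such that
$$S(\Gamma\cap B')\subset\Sigma\cap G'\subset S(\Gamma\cap B).$$
The homomorphism $\tilde H_0(B'\setminus\Gamma)\to\tilde H_0(B\setminus\Gamma)$ is nonzero. By Alexander duality it factors through $H_c^{n-1}(\Sigma\cap G')\cong\tilde H_0(G'\setminus\Sigma)$. Thus $\Sigma$ separates $G'$.

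Let $W$ be a component of $G'\setminus\Sigma$, let $\overline W\ne G'$ be its closure in $G'$, and put $Y=S^{-1}(\overline W)$. The locally compact set $Y$ is closed in some open set $O\subset\mathbb R^n$. No component of $O$ lies in $Y$, for its image would be open and closed in $G'$ and contained in $\overline W$. Hence $H^n_c(O\setminus Y)\to H^n_c(O)$ is onto, and $H_c^n(Y)=0$. The coboundary
$$H_c^{n-1}\big(S^{-1}(\overline W\setminus W)\big)\to H^n_c(S^{-1}W)$$
is therefore onto. Since $S$ is a homeomorphism over $\overline W\setminus W$, naturality shows that $S^*:H^n_c(W)=\mathbb Z\to H_c^n(S^{-1}W)$ is onto.

So the open set $S^{-1}W\subset\mathbb R^n$ is connected and is mapped with degree $\pm1$. By Lemma 2.4(ii), $S$ is injective over $W$. It is then injective over all of $G'$, contrary to (3.1). □

**Theorem 3.2** *If $n\le2$ and $U$ is admissible on $\mathbb R^n$, then $U$ has finite values and* (1.1) *has a unique solution for every $z$.*

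*Proof* Call a $\gamma$-Lipschitz selection of $U$ along a line a *lift* of that line. Choosing nearest points along finer and finer partitions and applying the Arzelà–Ascoli theorem, we obtain a lift through any given point $u\in U(x)$ over the line. For $n=1$ a lift is onto by (2.1), so it coincides with $U$.

Let $n=2$, and call a line *good* if its distinct lifts are disjoint. On a line which is not good, two lifts agree at some point and differ on an adjacent interval. These two arcs and a lift on the other side form a triod, by (2.1). Triods over different parallel lines are disjoint. By Lemma 2.4(i), all but countably many horizontal and vertical lines are good.

Suppose that $U(x)$ contains $k$ distinct points. After moving $x$ slightly, we may assume that it lies on a good horizontal line. Let these points lie in $B(0,\rho_0)$. If $y\in B(x,\rho)$ lies on a good vertical line, lifting along the two lines gives $k$ distinct points of $U(y)$ in $B(0,\rho_0+\sqrt2\gamma\rho)$. The area formula for $S$ yields
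$$k\pi\rho^2\le b^2\pi(\rho_0+\sqrt2\gamma\rho)^2 .$$
Letting $\rho\to\infty$ gives $k\le2b^2\gamma^2$. Now apply Theorem 3.1. □

## 4 Iterative construction and convergence analysis

In this section $n=3$. Distances are measured in the maximum norm $|\cdot|$, and $Q(c,r)=\{y:|y-c|\le r\}$. Unit vectors remain Euclidean.

We construct a steep mapping on the complement of a family of open cubes, called *holes*. Next to a hole, our first mapping takes values on only one side of a surface. We repair this with smaller holes, whose surroundings are mapped across that surface. These have the same defect, so each is supplied with pieces of the surroundings of other holes, called *ears*, which allow the repair to be repeated with the same constants.

### 4.1 Two operations

A *sheet* of a mapping $f$ is an orientation-preserving PL embedding $\sigma$ with $f\circ\sigma=\mathrm{id}$. Two points over $y$ are *linked along* a simple polygonal arc starting at $y$ if:

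- the arc has lifts from these points which meet only at their end point;
- near that end point, $f$ is PL equivalent to the double covering of $\mathbb R^3$ branched along a line;
- at all other points of the lifts, $f$ is a positive local homeomorphism.

To *cross-glue* two sets along a common triangle $\Delta$, we take disjoint copies of them, cut both along $\Delta$, and join each side of one cut to the opposite side of the other. The result projects to $\mathbb R^3$. If $\Delta$ is interior to both sets, the result is their connected sum.

We call $\Delta$ a *boundary triangle* if both sets coincide near $\Delta$ with the same closed half-space, and $\Delta$ meets its boundary plane in exactly one edge, the *base*. In this case the result is a boundary connected sum, because the double covering of a ball branched along an unknotted arc is a ball.

**Lemma 4.1** (i) *Let $\sigma$ be a sheet over a cube $N$ interior to a cube $P$, and let $\Delta\subset\operatorname{int}N$ be a triangle. Glue two copies of $P$ along their boundaries, and cross-glue the first to $N$ along $\Delta$. Then $f$ can be changed on a compact subset of $\sigma(\operatorname{int}N)$ so that $f|_{\sigma(N)}$ becomes a PL copy of the projection of this space. It is positive except on the second copy of $P$.*

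(ii) *Let $\sigma,\sigma'$ be disjoint sheets over a neighborhood of a boundary triangle $\Delta$, and let $y$ be the midpoint of its base. Suppose that $\sigma(y),\sigma'(y)$ are linked along an arc $\ell$ which leaves the half-space at once and does not return to $\Delta$. Let $\Gamma$ be the union of $\sigma(\Delta)$, $\sigma'(\Delta)$ and the lifts of $\ell$. Then $f$ can be changed inside an arbitrarily small neighborhood $O$ of $\Gamma$ so that the two sheets over the half-space become cross-glued along $\Delta$. Positivity and the set $f(O)$ are preserved.*

*Proof* (i) The space is the connected sum of $N$ and a $3$-sphere. It is PL homeomorphic to $N$ by a mapping which is the identity near $\partial N$.

(ii) Let $N'$ be a thin regular neighborhood of $\Delta\cup\ell$. It consists of a ball $N$ around $\Delta$ in the half-space and a ball around $\ell$, which meet in a disc. The component $O$ of $f^{-1}(N')$ containing $\Gamma$ is a double covering of $N'$, branched along a short arc at the far end of $\ell$.

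Push a piece of that arc back along $\ell$ and across $\Delta$. This gives a PL homeomorphism $\psi$ of $N'$, equal to the identity near $\partial N'$, after which the arc meets $N$ exactly in the two edges of $\Delta$ other than the base. Replace $f$ by $\psi\circ f$ on $O$. The part of $O$ over $N$ is now the double covering branched along those edges, and it joins the old sheets along $N\cap\partial N'$. □

### 4.2 The cell

Absolute constants $q,L,R$ will be fixed in Lemmas 4.2 and 4.3. The integer $M$ is then taken sufficiently large. Put
$$P=Q(0,M),\qquad P^-=Q(0,M-2),\qquad K=P\setminus\operatorname{int}P^-,\qquad C=Q(0,3M).$$

Enumerate by $j=1,2,\dots$ the pairs consisting of a face of $P$ and an integer point $p_j$ on it. The *ear* $B_j$ is the closed box centered at $p_j$ with half-width $2$ normal to that face and half-width $4$ in the other directions. It meets $P^-$ in a nondegenerate rectangle. Choose disjoint small boundary triangles $\Delta_j$ for $K$ and $B_j$, with bases in open unit lattice squares of these rectangles. Apart from its base, each triangle lies in an open unit lattice cube, within distance $1/4$ of $P^-$.

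The *cell* $X$ is obtained by gluing copies of $P$ and $K$ along $\partial P$, and cross-gluing every $B_j$ to $K$ along $\Delta_j$. It is a PL ball. Orient it so that its projection is positive outside the copy of $P$. The collar $K$ gives a sheet $\sigma_0$, and the ears give sheets $\sigma_j$.

By Lemma 2.4(iii) we can identify $X$ with $C$ so that the projection becomes a PL mapping $f_0:C\to\mathbb R^3$, positive outside $P$, with these properties:

**(C1)** $f_0(u)=-u$ on $P$, and near $P$ the mapping $f_0$ has a triangulation with rational vertices and rational vertex values.

**(C2)** On $Q(p_j,3/2)$ we have $\sigma_j(y)=Ly+z_j$ with $z_j\in\mathbb Z^3$, and the image misses $Q(0,2M)$.

There is room for (C2), because there are only $O(M^2)$ ears and $L$ does not depend on $M$.

Let $T$ be the convex hull of $f_0(C)$. Its extreme points are vertices of ears, so
$$T=\operatorname{conv}f_0(\partial C),\qquad Q(0,M+2)\subset T\subset Q(0,M+4).\tag{4.1}$$

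Put $V_j=Q(p_j,1)$. Choose a face of $V_j$ whose center $m_j$ lies on $\partial P$ and whose plane meets $\operatorname{int}P$. The open square $\{y\in\partial V_j:|y-m_j|<2^{-9}\}$ is the *window*, and its boundary curve is the *rim*. Let $Z_j$ be $\partial V_j$ with the window removed, and set
$$Z=\partial P\cup\bigcup_{j\ge1}\sigma_j(Z_j),\qquad\Omega=\operatorname{int}C\setminus(P\cup Z).$$
The set $\Omega$ is connected.

### 4.3 The next generation

A *node* is a triple $(j,c,s)$, where $s$ is a power of $2$ and $c\in s\mathbb Z^3$, of one of three kinds:

- *face nodes*: $j=0$, $c\in\partial P$ and $s\le2^{-7}$;
- *rim nodes*: $j\ge1$, $c$ lies on the $j$th rim and $s\le2^{-9}$;
- *inner nodes*: $j\ge1$, $c\in V_j$ and $10s\le\operatorname{dist}(c,Z_j)\le32s$.

Each node carries $q$ indices $w=(j,c,s,\lambda)$, where $\lambda=5+k/(q+1)$ and $1\le k\le q$. We denote the first three entries of $w$ by $j(w),c_w,s_w$, and put
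$$r_w=\lambda s_w/M,\qquad\beta_w(y)=c_w+r_wy,\qquad P_w=\beta_w(P),\qquad P_w^-=\beta_w(P^-).$$
Always $s_w\le1/16$. Hence, for large $M$,
$$Q(c_w,5s_w)\subset P_w^-,\qquad\beta_w(T)\subset Q(c_w,7s_w)\subset Q(0,M+3/2).\tag{4.2}$$

**Lemma 4.2** *There is an absolute constant $q$ such that, for large $M$, every ear $\beta_w(B_i)$ can be assigned an index $w'$, its host, with the following properties.*

(i) *$s_w/4\le s_{w'}\le16s_w$, and the center of the ear lies in $Q(c_{w'},4s_{w'})$.*

(ii) *Ears with the same host are disjoint.*

(iii) *Either $j(w)=j(w')\ne0$, or else $0\in\{j(w),j(w')\}$, $P_w\subset Q(c_{w'},4s_{w'})$ and $\operatorname{dist}(c_w,\partial P)\le s_w$. The case $j(w)\ne j(w')$ occurs for only finitely many ears.*

*Proof* Let $(j,c,s)$ be the node of $w$, and let $y\in Q(c,6s)$ be the center of the ear. We first choose the node $(j',c',s')$ of the host.

- For a face or rim node which is not of the largest size, take a node of the same kind with $j'=j$, $s'=2s$ and $|c-c'|\le s$.
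- For a largest face node, choose $j'$ with $|c-p_{j'}|\le1/2$. Take $s'=2^{-5}$ and $c'\in s'\mathbb Z^3\cap Q(p_{j'},1/2)$ with $|c-c'|\le s'$. This is an inner node.
- For a largest rim node, take $(0,m_j,2^{-7})$.
- For an inner node with $y\in V_j$, the number $d=\operatorname{dist}(y,Z_j)$ lies in $[4s,38s]$. Take $j'=j$, $11\le d/s'<22$, and $c'\in s'\mathbb Z^3\cap V_j$ with $|y-c'|\le s'$.
- For an inner node with $y\notin V_j$, the segment $[c,y]$ crosses the window at a point whose distance from the rim lies between $4s$ and $\min(38s,2^{-9})$. Take a nearest rim node with $j'=j$ and $s'=\min(16s,2^{-9})$.

In each case (i) and (iii) hold. A node receives ears from an absolutely bounded number of nodes.

The ears of $w$ have diameter $O(s_w/M)$ and meet $\partial P_w$. So, when $M$ is large in terms of $q$, an ear sent to a given node meets ears of at most one index from each contributing node. By (i), it meets an absolutely bounded number of ears of that index. The intersection graph of the ears sent to a node therefore has absolutely bounded degree. Take $q$ larger than this bound, and color that graph with the $q$ indices of the node. □

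**Lemma 4.3** *For suitable integers $L,R$ depending only on $q$, and for large $M$, there are pairwise disjoint cubes $Q(t_w,20s_w)\subset\Omega$ such that $|t_w+c_w|\le2Rs_w$ if $j(w)=0$, and $t_w\in\sigma_j(Q(c_w,s_w))$ if $j(w)=j\ge1$.*

*Proof* Let $j(w)=0$. Encode $\lambda$ and the residue of $c_w/s_w$ modulo $50$ by an integer $k_w\in[1,50^3q]$. Put $R=200\cdot50^3q$ and
$$t_w=-c_w+(R+50k_w)s_w\nu,$$
where $\nu$ is the outer unit normal of a face of $P$ containing $-c_w$. Then
$$|t_w|-M=(R+50k_w)s_w\in[Rs_w,\,5Rs_w/4].$$
This separates cubes of different sizes or different codes. For two indices of equal size and code, the points $c_w$ are at least $50s_w$ apart. So are the points $t_w$, since coordinatewise projection onto $P$ is nonexpansive. For large $M$ all these cubes lie in $Q(0,2M)$.

Now let $j(w)=j\ge1$. The cube $Q(c_w,s_w)$ contains a cube of half-width $s_w/4$ whose points have distance between $s_w/2$ and $33s_w$ from $Z_j$. For fixed $j$, each of these smaller cubes comes within $s_w/4$ of only $O(q)$ others, all of comparable size. We can therefore successively choose points $y_w\in2^{-l}s_w\mathbb Z^3$ in them so that the cubes $Q(y_w,\varepsilon s_w)$ are disjoint and miss $Z_j$. Here $l$ and $\varepsilon\in(0,1/4)$ depend only on $q$. Take $L\ge20/\varepsilon$ and $t_w=\sigma_j(y_w)$. □

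Put $\alpha_w(u)=t_w+r_wu$ and $C_w=\alpha_w(C)\subset Q(t_w,18s_w)$. The homotheties $\alpha_w$ and $\beta_w$ have the same ratio. This is what keeps the constants from growing under iteration.

**Lemma 4.4** *There are a Lipschitz mapping $f_1:C\to T$, equal to $f_0$ on $P\cup Z$ and near $\partial C$, and a constant $\kappa$, such that:*

(i) *$f_1\circ\alpha_w=\beta_w\circ f_0$ for all $w$;*

(ii) *on $\Omega$, the mapping $f_1$ is locally PL, its derivative takes finitely many values, and it is positive outside the cubes $\alpha_w(P)$;*

(iii) *for every $u\in\Omega$ there is $v\in\Omega$ with $f_1(v)=f_0(u)$ and $|v-u|\le\kappa\operatorname{dist}(u,Z)$.*

*Proof* **Step 0: uniformity.** The *anchor* of $w$ is $-c_w$ if $j(w)=0$, and $\sigma_{j(w)}(c_w)$ otherwise. It lies in $s_w\mathbb Z^3$, within $32Ls_w$ of $Z$. We normalize an object belonging to $w$ by subtracting the anchor in the source, subtracting $c_w$ in the target, and dividing both by $s_w$. A family has *finite type* if only finitely many normalized objects occur.

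By (C1) and (C2), the restrictions of $f_0$ and $Z$ to the cubes of radius $\rho s_w$ about the anchors have finite type for every fixed $\rho$. The hosts and the points $t_w$ also have finite type.

Consequently, if compact sets $O_w\subset\Omega$ have finite type, then $\operatorname{diam}O_w=O(s_w)$ and $\operatorname{dist}(O_w,Z)$ is comparable to $s_w$. Each $O_w$ meets boundedly many others, in finitely many relative positions. The indices thus split into finitely many classes, within each of which the sets $O_w$ are disjoint.

Whenever compatible choices must be made in such sets, we treat the classes one after another and make the same choice in the same normalized situation. The resulting family again has finite type. All choices below are made in this way.

**Step 1: arcs.** Let $G_w$ be $\operatorname{int}P_w^-$ with the ears hosted by $w$ removed. Put
$$\Omega_0=\operatorname{int}K\setminus\bigcup_i\Delta_i,\qquad\Omega_j=\operatorname{int}B_j\setminus(Z_j\cup\Delta_j)\quad(j\ge1),$$
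so that $\sigma_j(\Omega_j)\subset\Omega$ for all $j\ge0$. For large $M$ the following sets are nonempty and connected.

(a) *The set $G_w\cap\Omega_{j(w)}$.* For an inner node, apply Lemma 2.5 to $\operatorname{int}P_w^-$. For a face node, apply it to $\operatorname{int}(P_w^-\cap P)$. For a rim node, apply it to the two halves into which the plane of the window cuts $\operatorname{int}P_w^-$. These halves communicate through a square of side $s_w$ in the window, which disjoint small closed boxes cannot cover.

(b) *The set $G_w\cap G_{w'}$, if $w'$ hosts an ear of $w$.* By Lemma 4.2(i) and (4.2), the box $P_w^-\cap P^-_{w'}$ has edges at least $s_w/8$, so Lemma 2.5 applies. Moreover, $G_w\cap G_{w'}$ meets $\Omega_{j(w)}\cap\Omega_{j(w')}$. In the first case of Lemma 4.2(iii), this holds because the sets $Z_j$ are nowhere dense. In the second case, first apply Lemma 2.5 to $\operatorname{int}(P_w^-\cap P)$, whose edges are at least $4s_w$.

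(c) *The set $\Omega_0\cap\Omega_j$, for $j\ge1$.* The parts of the box $\operatorname{int}(P\cap B_j)$ inside and outside $V_j$ are connected and communicate through the window. The small triangles do not separate them.

Choose points $b_w\in G_w\cap\Omega_{j(w)}$ with distinct lifts $\sigma_{j(w)}(b_w)$. In Step 2, a new sheet $\pi_w$ will be attached near $b_w$.

Consider an ear $\beta_w(B_i)$ with host $w'$, and write $j=j(w)$, $j'=j(w')$. Choose a *hub* $y\in G_w\cap G_{w'}\cap\Omega_j\cap\Omega_{j'}$, and the following simple polygonal arcs starting at $y$. The last one is used only if $j\ne j'$.

| Arc | Lies, except possibly for its end, in | Ends at | Is lifted to |
|---|---|---|---|
| $\ell_0$ | $G_w\cap G_{w'}$ | the midpoint of the base of $\beta_w(\Delta_i)$ | $\pi_w,\pi_{w'}$ |
| $\ell_1$ | $G_w\cap\Omega_j$ | $b_w$ | $\pi_w,\sigma_j$ |
| $\ell_2$ | $G_{w'}\cap\Omega_{j'}$ | $b_{w'}$ | $\pi_{w'},\sigma_{j'}$ |
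| $\ell_3$ | $\Omega_j\cap\Omega_{j'}$ | an inner point of an edge of $\Delta_{\max(j,j')}$ other than the base | $\sigma_j,\sigma_{j'}$ |

First choose these arcs with finite type. Then perturb them as in Step 0, taking for $O_w$ a neighborhood of the lifts to the sheets $\sigma_j$ of the arcs belonging to $w$. If the arcs of two indices use the same sheet $\pi_v$, both neighborhoods contain $\sigma_{j(v)}(b_v)$, so Step 0 accounts for this interaction too.

Since the dimension is three, general position gives the following. Arcs lifted to a common sheet are disjoint, except at the hub of one ear or at a common end $b_v$. An arc lifted to $\sigma_{j(v)}$ or $\pi_v$ contains $b_v$ only if it ends there. The arcs of one ear leave their hub in distinct generic directions.

**Step 2: new holes.** Choose small cubes $N_w\subset G_w\cap\Omega_{j(w)}$ about $b_w$ with disjoint lifts. Among the arcs lifted to $\sigma_{j(w)}$ or $\pi_w$, the cube $N_w$ should meet only the final segments of those ending at $b_w$.

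Apply Lemma 4.1(i) with the cube $P_w$ and a triangle $\Delta'_w\subset\operatorname{int}N_w$. The first copy of $P_w$, cut along $\Delta'_w$, is the sheet $\pi_w$. The second copy will be the hole. Redirect the final segments disjointly inside $N_w\setminus\Delta_w'$, so that they end at distinct points of $\partial\Delta_w'$.

For each ear, $\ell_1$ now links $\pi_w(y)$ with $\sigma_j(y)$, and $\ell_2$ links $\pi_{w'}(y)$ with $\sigma_{j'}(y)$. If $j\ne j'$, then $\ell_3$ links $\sigma_j(y)$ with $\sigma_{j'}(y)$.

**Step 3: attaching the ears.** For each ear, take the union of the lifts of its arcs and of the lifts of $\beta_w(\Delta_i)$ to $\pi_w$ and $\pi_{w'}$. These compact sets are pairwise disjoint. Apart from those two triangles, they miss all holes, all collars $\pi_v(\beta_v(K))$, and the lifts of all ears to their hosts. We work in disjoint small neighborhoods of these sets.

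Take a small cube $N$ about the hub, in which the arcs are radial segments. Apply Lemma 4.1(ii) to the parts of $\ell_1$, $\ell_2$ and, if present, $\ell_3$ outside $N$. The corresponding pairs of sheets over $N$ become cross-glued along disjoint small boundary triangles of $N$.

Now follow $\ell_0$ from $\beta_w(\Delta_i)$ until it enters $N$. Continue it inside $N$ so that it crosses the triangle of $\ell_2$, then crosses that of $\ell_3$ if present, and ends on a branch edge of the triangle of $\ell_1$. One lift stays in $\pi_w$, while the other passes from $\pi_{w'}$ through $\sigma_{j'}$ to $\sigma_j$. So this arc links $\pi_w$ with $\pi_{w'}$. A last application of Lemma 4.1(ii) cross-glues the ear $\pi_{w'}(\beta_w(B_i))$ to the collar $\pi_w(\beta_w(K))$ along $\beta_w(\Delta_i)$.

Call the resulting mapping $\tilde f$. The hole, collar and ears of $w$ now form a copy of $X$. By Lemma 4.2(i) and (ii), these copies are disjoint. Thus there are orientation-preserving PL embeddings $\varphi_w:C\to\Omega$, of finite type and with disjoint images, such that
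$$\tilde f\circ\varphi_w=\beta_w\circ f_0 .$$

**Step 4: straightening.** Join a generic point of the hole of $w$ to $t_w$ by a polygonal arc in $\Omega$. If $j(w)=j\ge1$, take it in the set $L(\operatorname{int}P_w\setminus Z_j)+z_j$. For small face nodes, take it outside $P$ within distance $O(s_w)$ of the anchor. For the finitely many other indices, use the connectedness of $\Omega$. By general position these arcs can be taken disjoint.

We apply three PL homeomorphisms of $\Omega$, each supported in a disjoint family of compact sets of finite type.

1. Slide along thin neighborhoods of the arcs, so that $t_w$ becomes an interior point of the $w$th copy of $X$.
2. Apply Lemma 2.4(iii) in disjoint connected neighborhoods of these copies, so that their parametrizations become $u\mapsto t_w+\delta_wr_wu$ with small $\delta_w>0$.
3. Expand inside $Q(t_w,20s_w)$, so that the parametrizations become $\alpha_w$.

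Let $h$ be the composition, extended by the identity outside $\Omega$, and put $f_1=\tilde f\circ h^{-1}$. Then (i) holds. All newly introduced values lie in the cubes $P_w\subset T$.

The construction consists of boundedly many rounds. In each round the mapping is changed on disjoint sets of finite type. Normalization does not affect derivatives, so (ii) holds. Also, $|f_1-f_0|=O(\operatorname{dist}(\cdot,Z))$. Hence $f_1$ is continuous, and it is locally Lipschitz with one constant off the finite union of rectangles $Z$. It is therefore Lipschitz.

Finally, on each set $O$ where a change is made, the new image contains the old one, and $\operatorname{diam}O$ is at most a fixed multiple of $\operatorname{dist}(O,Z)$. This proves (iii). □

**Remark 4.1** The same proofs apply to the mapping $g_0(u)=u/L$ of $\mathbb R^3$. Here there is a single sheet $\sigma(y)=Ly$ and a single cube $V=Q(0,1)$, with no window. We take $Z=\sigma(\partial V)$, $\Omega=\mathbb R^3\setminus Z$, and only inner nodes. Only the fourth case of Lemma 4.2 occurs, and all arcs stay inside $V$ or $\sigma(V)$. We obtain a Lipschitz mapping $g_1$, equal to $g_0$ on $Z$ and outside a cube, with its own family of indices $w$. It satisfies $g_1\circ\alpha_w=\beta_w\circ f_0$, together with (ii) and (iii) for $g_0,g_1$ in place of $f_0,f_1$.

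### 4.4 Passage to the limit

**Algorithm 4.1** For $k\ge1$, define
$$f_{k+1}=\beta_w\circ f_k\circ\alpha_w^{-1}\ \text{ on each }C_w,\qquad f_{k+1}=f_1\ \text{ elsewhere in }C.$$

**Theorem 4.1** *There are a Lipschitz mapping $g:\mathbb R^3\to\mathbb R^3$, equal to the identity outside a cube, a nonempty family of disjoint open cubes with bounded union $O$, and $a\in(0,1)$, such that:*

(i) *the restriction of $g$ to $\mathbb R^3\setminus O$ is $a$-steep;*

(ii) *$g$ has derivative $-LI$ on $O$;*

(iii) *outside $\overline O$, the mapping $g$ is locally PL and positive, and its derivative takes finitely many values.*

*Proof* By induction, each $f_k$ maps into $T$ and equals $f_0$ on a fixed neighborhood of $\partial C$. Since $\alpha_w$ and $\beta_w$ have equal ratios, each $f_k$ has Lipschitz constant at most that of $f_1$. Since $\sup r_w<1$, the sequence converges uniformly to a Lipschitz mapping $f:C\to T$. We have $f\circ\alpha_w=\beta_w\circ f$, and $f=f_1$ outside the cubes $C_w$.

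Let $g$ equal $\beta_w\circ f\circ\alpha_w^{-1}$ on the cubes $C_w$ of Remark 4.1, and $g_1$ elsewhere. At the end we replace $g$ by $Lg$.

The cubes $\alpha_{w_1}\circ\dots\circ\alpha_{w_k}(C)$, with $w_1$ taken from Remark 4.1, will be called cells. Let $O$ be the union of their holes $\alpha_{w_1}\circ\dots\circ\alpha_{w_k}(\operatorname{int}P)$. Boundaries of cells miss $O$, and (ii) follows from (C1). Fix $u\notin O$ and a unit vector $e$.

*Case 1: $u$ lies in infinitely many cells.* Consider one of them, with ratio $r$. Since $u$ also lies in a smaller cell, (4.1) and (4.2) give a point $v$ on its boundary with
$$\langle g(v)-g(u),e\rangle\ge r/2,\qquad|v-u|\le6Mr .$$
Here $r$ can be arbitrarily small.

In the other cases we rescale the smallest cell containing $u$ to $C$ and work with $f$. If $u$ lies in no cell, we argue in the same way with $g_1$ in place of $f_1$.

*Case 2: $u\notin Z$.* A neighborhood of $u$ misses $O$, and there the mapping is a copy of $f_1$ or $g_1$. For $u\in\partial C$, it is the copy from the preceding generation. Being PL and open, it maps some segment starting at $u$ in the direction $e$. The rate is bounded below by Lemma 4.4(ii).

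*Case 3: $u\in\partial P$.* For every small dyadic $s$ there is a face index $w$ with $s_w=s$ and $|c_w+u|\le s$. Since $f(u)=-u$, we have $\beta_w(T)\supset Q(f(u),4s)$. By (4.1), some $v\in\partial C_w$ satisfies
$$\langle f(v)-f(u),e\rangle\ge4s,\qquad|v-u|\le(2R+19)s .$$

*Case 4: $u\in\sigma_j(Z_j)$.* Choose a unit vector $e'$ with nonzero coordinates and $\langle e',e\rangle\ge1/2$. For small $t>0$, the point $u+te'$ lies in $\Omega$. Lemma 4.4(iii) gives $v\in\Omega$ with
$$f_1(v)=f(u)+te'/L,\qquad|v-u|\le(\kappa+1)t .$$
If $v$ lies in no $C_w$, then $v$ lies in no hole and $f(v)=f_1(v)$. If $v\in C_w$, then $f_1(v)\in\beta_w(T)$, and (4.1) gives $v'\in\partial C_w$ with $\langle f(v'),e\rangle\ge\langle f_1(v),e\rangle$. Moreover,
$$\operatorname{diam}C_w\le18\operatorname{dist}(C_w,Z)\le18(\kappa+1)t .$$
In either event we gain at least $t/(2L)$ in the direction $e$ within distance $19(\kappa+1)t$.

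All these bounds are uniform, which proves (i). The points in Cases 1, 3 and 4 belong to $\overline O$, so Case 2 also proves (iii). □

## 5 Unsolvable inclusions

**Theorem 5.1** *There are absolute constants $\gamma_0,b_0$ with the following property. Let $n\ge3$, let $U$ be $(\gamma,b)$-admissible on $\mathbb R^n$, and let $\varepsilon>0$. Then there is a $(\gamma_0\gamma,b_0b)$-admissible operator $U_\varepsilon$ such that*
$$D(U_\varepsilon(x),U(x))\le\varepsilon\quad\text{for all }x,$$
*and the range of $U_\varepsilon$ is nowhere dense and does not contain $0$.*

*Proof* Let first $n=3$, and take $g$ and $O$ from Theorem 4.1. Let $\mathcal G$ be the set of matrices with positive determinant and singular values in $(a,b_0)$. It is open and connected. Decreasing $a$ and taking $b_0>1$ large, we may assume that $g$ is $b_0$-Lipschitz and that the derivatives in Theorem 4.1(iii) belong to $\mathcal G$.

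Call a pair $(h,E)$ *regular* if:

- $h:\mathbb R^3\to\mathbb R^3$ is $b_0$-Lipschitz, $E$ is nonempty and closed, and $h|_E$ is $a$-steep;
- on a dense open subset of $\operatorname{int}E$, the mapping $h$ is $C^1$ with derivative in $\mathcal G$.

The pair $(I,\mathbb R^3)$ is regular.

Given a regular pair and an open ball in $E$, choose a point of the dense open subset in this ball. After translations, this point is $0$ and $h(0)=0$. We change $h$ in an arbitrarily small ball, keeping its derivative there in $\mathcal G$, so that it becomes the identity near $0$. First use a cutoff to make $h$ linear on a small ball $B(0,2\rho)$. Then replace it there by
$$u\mapsto\Theta\big(\delta\log(\|u\|/\rho)\big)u .$$
Here $\Theta$ is a smooth path in $\mathcal G$, equal to $I$ on $(-\infty,-1]$ and to $h'(0)$ on $[0,\infty)$. The derivative differs from the corresponding value of $\Theta$ by $O(\delta)$, so it lies in $\mathcal G$ for small $\delta$.

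Where the mapping is now the identity, insert a scaled copy of $g$, and remove the corresponding copy of $O$ from $E$. The new pair is regular.

Starting from $(I,\mathbb R^3)$, do this in turn for each ball of a countable base which is still contained in the current set. Make the $k$th change smaller than $2^{-k}\varepsilon$ in the uniform norm. The mappings converge to some $h$ with $\|h(u)-u\|\le\varepsilon$ for all $u$. The sets decrease to a closed nowhere dense set $E$, which is nonempty because it contains the boundary of the first hole. By Lemmas 2.2 and 2.3, $W=(h|_E)^{-1}$ is $(\gamma_0,b_0)$-admissible, where $\gamma_0=1/a$.

For $n>3$, replace $W$ by its product with the identity of $\mathbb R^{n-3}$. After conjugating by a translation, we may assume that the range of $W$ omits $0$. Put
$$U_\varepsilon(x)=\bigcup_{u\in U(x)}W(u).$$
This set is closed, since it is the preimage of $U(x)$ under the continuous mapping $W^{-1}$, whose domain is closed. The constants multiply under composition, and the range of $U_\varepsilon$ lies in that of $W$. The distance estimate holds because every point of $W(u)$ is within $\varepsilon$ of $u$. □

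Theorems 3.2 and 5.1, with Lemma 2.1, answer the question of Section 1.

**Corollary 5.1** *Let $A:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Problem* (1.1) *is solvable for every $z$ and every $D$-Lipschitz operator $U:\mathbb R^n\to C(\mathbb R^n)$ which is relaxed cocoercive relative to $A$ if and only if $n\le2$.*

**Theorem 5.2** *Let $n\ge3$. A nonempty closed convex set $E\subset\mathbb R^n$ is the range of an admissible operator if and only if its recession cone has nonempty interior.*

*Proof* Let $E$ be a range, and fix $u\in E$. The $b$-Lipschitz mapping $S$ takes $E\cap\overline B(u,\gamma\rho)$ onto a set containing $B(Su,\rho)$. Hence the measure of $\rho^{-1}(E-u)\cap\overline B(0,\gamma)$ is bounded away from zero. As $\rho\to\infty$, the sets $\rho^{-1}(E-u)$ decrease to the recession cone. This cone thus has positive measure and, being convex, nonempty interior.

Conversely, let $O_1$ be one of the cubes in Theorem 4.1. By parts (i) and (ii) of that theorem, the restriction of $g$ to $\mathbb R^3\setminus O_1$ is $a$-steep. Translate so that $0$ is the center of a face of $O_1$ and $g(0)=0$. A subsequence of the mappings $u\mapsto kg(u/k)$ converges locally uniformly, while the sets $k(\mathbb R^3\setminus O_1)$ decrease to a closed half-space. By Lemmas 2.2 and 2.3, this half-space is a range. Taking a product with the identity gives the same in $\mathbb R^n$.

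If $E\ne\mathbb R^n$ and its recession cone has nonempty interior, then in suitable orthonormal coordinates $E$ is the epigraph of a Lipschitz function. So $E$ is a bi-Lipschitz image of a half-space, and composing with a bi-Lipschitz mapping preserves admissibility. For $E=\mathbb R^n$, take $U=I$. □

**Remark 5.1** For $n\ge3$ there is thus a Lipschitz relaxed cocoercive operator, defined on all of $\mathbb R^n$, whose range is exactly $[1,\infty)^n$. By invariance of domain, the operators of Theorem 5.1 have no continuous selection on any nonempty open set. We have not determined the least constants for which (1.1) can fail.

**Remark 5.2** If no hole is removed, $g$ is a Lipschitz quotient self-mapping of $\mathbb R^3$. Its fiber through a boundary point of a hole is not discrete, because the holes of the face indices in Case 3 all meet that fiber. So the discreteness conjecture recorded in [16, Conjecture 2.28] also fails. That statement concerns mappings defined on the whole space, whose inverses are automatically onto. The results of this section need the stronger property in Theorem 4.1(i), that steepness survives the removal of the holes.
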